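# The Universal Stable Distance for Quasi Zigzag Persistence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi zigzag persistence describes time-varying data by a module that is a zigzag in time and monotone in scale. We determine which invariants of this module are stable when the time stamps and scales of the data are perturbed. The interleaving distance used so far can be infinite for arbitrarily close data. We replace it by an edit distance with two moves, and prove that this is the largest stable distance in every positive homology degree over a prime field. Within a factor of 5, it agrees with interleaving after short closed bars are removed. We deduce that generalized rank landscapes are 1-Lipschitz in the data, and that the square landscape is exactly the distance to a drop in the Betti number. In contrast, with two zigzag directions, every stable invariant in positive degree over a prime field is constant.

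## 1 Introduction

A moving point cloud or a dynamic network has topology at every time and every scale. Both coordinates are measured with error: distances are noisy, and events are recorded a little early or late. A topological summary of such data should tolerate both kinds of error.

Dey and Samaga [10] and Flammer and Hüper [11] combine zigzag persistence [6] in time with ordinary persistence in scale. They summarize the resulting *quasi zigzag module* by landscapes of generalized ranks [12], called Zz-Gril in [10]. Their stability statements compare landscapes with an interleaving distance $d_I$ between modules, adapted from [5]. For monotone parameters such a statement suffices, because $d_I$ is bounded by the perturbation of the data. Lesnick [14] showed that it is then the largest distance with this property, over a prime field. For quasi zigzag modules, an arbitrarily small timing error can make $d_I$ infinite (Example 2.4). It is therefore unclear how much of the module is stable information about the data.

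In this paper, we answer this question with a distance $d_{\mathrm w}$ generated by two edits. One reparametrizes the axes, and the other erases classes that exist for a single instant. We prove four results.

- **Universality** (Theorem 3.3). The distance $d_{\mathrm w}$ is stable. Over a prime field, it is the largest stable distance in each positive degree.
- **Interleavings** (Theorem 3.7). Up to a factor of 5, two modules are close in $d_{\mathrm w}$ exactly when they are interleaved after removing short closed bars.
- **Landscapes** (Theorems 4.2 and 4.4). Generalized ranks over all connected open regions are stable. The square landscape is the optimal stable replacement for the Betti number.
- **Two zigzag directions** (Theorem 5.1). If the second direction is also a zigzag, then no stable information remains in positive degree.

For level sets of one function, Bauer, Botnan and Fluhr [2] prove universality of a bottleneck distance. Their proof uses barcodes, which quasi zigzag modules do not have. For Reeb graphs, an edit distance is universal [3] and lies within a factor of 5 of the interleaving distance [1]. Kim and Seong [13] express the interleaving distance for monotone parameters through edits similar to our reparametrizations. In these last two settings the interleaving distance is itself stable, so nothing needs to be erased. MacPherson and Patel [15] observe that, over a base of dimension greater than one, the homology cosheaf alone does not yield stable persistent local systems. Theorem 5.1 rules out all nonconstant stable invariants.

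## 2 Overview

Fix a field $\mathbb F$. A finite set $T\subset\mathbb R$ cuts the time axis into *cells*: the *nodes* $t\in T$ and the open *gaps* of $\mathbb R\setminus T$. Placing each gap below its endpoints gives a zigzag poset $Z_T$.

**Definition 2.1 (Module).** A *quasi zigzag module*, or simply a *module*, is a functor $M\colon Z_T\times S\to\mathbf{vec}$ that vanishes on the unbounded gaps, where $S\subset\mathbb R$ is a finite set of scales. For $z=(t,r)\in\mathbb R^2$, let $M_z$ be the value at the cell containing $t$ and the largest scale in $S$ not exceeding $r$. If there is no such scale, put $M_z=0$.

We identify a module with its pullbacks to finer grids. Modules then form an abelian category, with pointwise kernels and cokernels. At each fixed scale, a module is a direct sum of *bars* $\mathbb F_I$, where $I$ is a bounded closed, open or half-open interval [6].

A *label* is a set $\ell=[a,b]\times[r,\infty)$ with $a\le b$. It records an insertion time, a deletion time and a scale. Let $P_\ell$ be the module that is $\mathbb F$ on $\ell$, with identity maps, and zero elsewhere. For $U\subseteq\mathbb R^2$, put $U^\epsilon=U+[-\epsilon,\epsilon]^2$.

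**Definition 2.2 (Timed complex).** A *timed complex* is a finite CW complex $X$ with a label $f(\sigma)$ on each cell, such that the cells with $z\in f(\sigma)$ form a subcomplex $X_z$ for every $z$. Its module in degree $p$ is $H_p(X,f)_z=H_p(X_z;\mathbb F)$. For two labellings of $X$, let $\|f-g\|$ be the largest change in any of the numbers $a,b,r$.

Every quasi zigzag bi-filtration $K$ has such a model. Let $w(c,\sigma)$ be the scale at which a simplex $\sigma$ enters the column of a time cell $c$. Take the order complex of the pairs $(c,\sigma)$ with $w(c,\sigma)<\infty$. Give a chain $(c_0,\sigma_0)<\dots<(c_k,\sigma_k)$ the label $\overline{c_k}\times[\max_i w(c_i,\sigma_i),\infty)$. For $t\in c$, the complex $X_{t,r}$ is the order complex of $\{(c',\sigma):c'\le c,\ \sigma\in K_{c',r}\}$. Projection to $\sigma$ is a natural homotopy equivalence onto $K_{c,r}$, with homotopy inverse $\sigma\mapsto(c,\sigma)$. Errors of size $\epsilon$ in the weights and frame times change these labels by at most $\epsilon$.

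**Definition 2.3 (Stability).** An extended pseudometric $D$ on isomorphism classes of modules is *$p$-stable* if
$$D\big(H_p(X,f),H_p(X,g)\big)\le\|f-g\|$$
for all timed complexes $(X,f)$ and $(X,g)$.

We also use an algebraic version of the data. A *labelled complex* is a chain complex with a finite basis and a label on each basis element, such that $f(\sigma)\subseteq f(\sigma')$ whenever $\sigma'$ occurs in $\partial\sigma$. Equivalently, it is a bounded complex of finite sums of modules $P_\ell$. Cellular chains of timed complexes are examples. On a fixed grid, the indecomposable projectives are the $P_\ell$ for which $[a,b]$ is the closure of a cell and $r\in S$. Hence every module has a finite resolution by a labelled complex. Its degrees 1 and 0 form a *presentation*, that is, a matrix with labelled relations and generators.

Next, we recall interleavings. Given a compact interval $J$, add its endpoints to $T$ and consider the cellular boundary map
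$$\bigoplus_{\text{gaps }e\subset J}M_{e,r}\longrightarrow\bigoplus_{\text{nodes }t\in J}M_{t,r}.$$
Its cokernel $\widehat M(J,r)$ is the colimit of $M$ over $J\times\{r\}$. Denote its kernel by $LM(J,r)$. By the snake lemma, an exact sequence $0\to V\to M\to C\to0$ gives an exact sequence
$$0\to LV\to LM\to LC\to\widehat V\to\widehat M\to\widehat C\to0. \tag{1}$$
A closed bar contributes $\mathbb F$ to $\widehat M(J,r)$ exactly when it meets $J$. A bar contributes $\mathbb F$ to $LM(J,r)$ exactly when it is open and contained in $J$.

Define modules
$$(E_\epsilon M)_{t,r}=\widehat M([t-\epsilon,t+\epsilon],r+\epsilon),\qquad (L_\epsilon M)_{t,r}=LM([t-\epsilon,t+\epsilon],r+\epsilon).$$
The functor $E_\epsilon$ is right exact and sends $P_\ell$ to $P_{\ell^\epsilon}$, so $E_\delta E_\epsilon=E_{\delta+\epsilon}$. There is a natural map $\tau_\epsilon\colon M\to E_\epsilon M$. An *$\epsilon$-interleaving* is a pair $\varphi\colon M\to E_\epsilon N$, $\psi\colon N\to E_\epsilon M$ with
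$$E_\epsilon\psi\circ\varphi=\tau_{2\epsilon},\qquad E_\epsilon\varphi\circ\psi=\tau_{2\epsilon}.$$
This is the same as an interleaving of the three-parameter modules $\widehat M$ and $\widehat N$. The infimum of such $\epsilon$ is the distance $d_I$ of [10], up to the choice of units.

**Example 2.4.** Join two long-lived vertices by two edges with lifetimes $[-1,\eta]$ and $[-\eta,1]$, all at scale $0$. For small $\eta<0$ we have $H_1=0$. For small $\eta>0$ we have $H_1=P_{[-\eta,\eta]\times[0,\infty)}$, on which $\tau_{2\epsilon}$ never vanishes. These two modules are at infinite interleaving distance.

The short closed bar in degree 1 has become a short open bar in degree 0, as in the Mayer–Vietoris diamond of [6, 7]. A stable distance in a fixed degree must allow such bars to disappear. Since they need not split off compatibly across scales, we treat them as quotients.

## 3 Warp Distance

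**Definition 3.1 (Warp).** A *warp* is a map $\theta=\theta_1\times\theta_2\colon\mathbb R^2\to\mathbb R^2$ whose factors are continuous, nondecreasing and piecewise linear with finitely many pieces, and whose *cost* $\|\theta\|=\sup_z\|\theta(z)-z\|_\infty$ is finite. Put
$$(\theta_*M)_{t,r}=\widehat M\big(\theta_1^{-1}(t),\max\theta_2^{-1}(r)\big).$$

On a grid containing the breakpoints, $\theta_*$ is the left Kan extension along the induced map of grids. It is right exact, and $\theta_*P_\ell=P_{\theta(\ell)}$. Thus $M$ and $\theta_*M$ have presentations with the same matrix and with labels that differ by at most $\|\theta\|$. In particular, they are $\|\theta\|$-interleaved.

**Definition 3.2 (Warp distance).** A module is *instantaneous* if it vanishes at all but finitely many times. An *edit* is one of the following moves, made in either direction and up to isomorphism:

1. a *warp*, from $M$ to $\theta_*M$, at cost $\|\theta\|$;
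2. an *erasure*, from $M$ to a submodule $V$ with $M/V$ instantaneous, at cost $0$.

The *warp distance* $d_{\mathrm w}(M,N)$ is the infimum of the total costs of finite sequences of edits from $M$ to $N$.

**Theorem 3.3.**

(a) *The pseudometric $d_{\mathrm w}$ is $p$-stable for every field and every $p\ge0$.*

(b) *If $\mathbb F$ is a prime field and $p\ge1$, then every $p$-stable pseudometric $D$ satisfies $D\le d_{\mathrm w}$.*

### 3.1 Stability

Part (a) is a special case of the next proposition. The interpolation in its proof follows [8, 4]. The additional point is to identify what happens when time stamps collide.

**Proposition 3.4.** *For two labellings $f,g$ of a chain complex $B$ with the same basis, $d_{\mathrm w}(H_p(B,f),H_p(B,g))\le\|f-g\|$.*

*Proof.* First, let $\theta$ be any warp. Since $LP_\ell=0$, each compact interval $J$ and scale $r$ give a short exact sequence of chain complexes
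$$0\to\bigoplus_{\text{gaps }e\subset J}B_{e,r}\to\bigoplus_{\text{nodes }t\in J}B_{t,r}\to\widehat B(J,r)\to0.$$
Its long exact sequence yields
$$0\to\widehat{H_pB}(J,r)\to H_p\big(\widehat B(J,r)\big)\to L(H_{p-1}B)(J,r)\to0.$$
The last term vanishes when $J$ is a point, and all but finitely many fibers of $\theta_1$ are points. Hence the natural morphism $\theta_*H_pB\to H_p(\theta_*B)$ is injective with instantaneous cokernel. Therefore
$$d_{\mathrm w}\big(H_pB,H_p(\theta_*B)\big)\le\|\theta\|. \tag{2}$$

Now put $f_s=(1-s)f+sg$. This is a labelling, since the conditions on labels are linear inequalities. Cut $[0,1]$ into finitely many intervals such that, in the interior of each, the order relations among all time coordinates and among all scale coordinates are constant.

Let $s$ be interior to one of these intervals, and let $s'$ be an endpoint. Every weak inequality between coordinates at $s$ persists at $s'$. So the map sending each coordinate of $f_s$ to the corresponding coordinate of $f_{s'}$ is well defined and nondecreasing on each axis. Extend it linearly between coordinates and by translations outside them. We obtain a warp $\theta$ with $\theta_*(B,f_s)=(B,f_{s'})$ and $\|\theta\|\le|s-s'|\,\|f-g\|$. Apply (2) for both endpoints of each interval and add the bounds. ∎

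### 3.2 Universality

*Proof of Theorem 3.3(b).* It suffices to bound $D$ across each edit by the cost of that edit.

*Warps.* We use Lesnick's realization of a presentation [14]. Lift the presentation matrix of $M$ to an integer matrix with the same zero entries. If $\mathbb F=\mathbb Q$, first rescale the relations. Take a base vertex with a sufficiently large label, and attach a $p$-sphere for each generator. For each relation, attach a $(p+1)$-cell to the wedge of the spheres occurring in it, with the prescribed degrees. For every labelling of the presentation, $H_p$ of this complex is the presented module. The labellings $\ell$ and $\theta(\ell)$ give $D(M,\theta_*M)\le\|\theta\|$.

*Erasures.* Let $M/V$ be instantaneous. Then $M$ is generated over $V$ by finitely many elements located at nodes. Adding them one at a time, we may assume that $M=V+\langle g\rangle$, where $g\in M_{t,r}\setminus V_{t,r}$ and $t$ is a node. The quotient is $\mathbb F$ on $\{t\}\times[r,r')$ for some $r'\le\infty$.

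If $r'<\infty$, the image of $g$ at $(t,r')$ is a combination $v$ of generators of $V$ whose labels contain $(t,r')$. After rescaling $g$, we may take its coefficients to be integers. A presentation of $V$, together with the generator $g$ and the relation $g-v$ at $(t,r')$, presents $M$. Indeed, the presented module maps to $M$ by the identity on $V$ and by an isomorphism modulo $V$. If $r'=\infty$, omit the relation and all primed cells below.

Let $Y$ realize $V$ as above. Add a $(p-1)$-cell $\gamma$ that forms a $(p-1)$-sphere with the base vertex. For $p=1$, this is a new vertex. Fill that sphere by three $p$-cells $\alpha,\beta,\gamma'$. Any two of them form a $p$-sphere through the base vertex, so we can attach $(p+1)$-cells $\alpha',\beta'$ with
$$\partial\alpha'=\alpha-\gamma'-v,\qquad\partial\beta'=\beta-\gamma'.$$
Call the result $X$. For small $\eta\ge0$, extend the labelling of $Y$ to a labelling $f_\eta$ as follows.

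| cells | lifetime | scales |
|---|---|---|
| $\gamma,\ \gamma'$ | $[t,t+\eta]$ | $r,\ r'$ |
| $\alpha,\ \alpha'$ | $\{t\}$ | $r,\ r'$ |
| $\beta,\ \beta'$ | $\{t+\eta\}$ | $r,\ r'$ |

For $\eta=0$, the cycle $\alpha-\beta$ appears at $(t,r)$. At $(t,r')$, the new cycle $\beta-\gamma'$ is a boundary and $\alpha-\beta$ is identified with $v$. Thus $H_p(X,f_0)\cong M$.

For $\eta>0$, the relative chain complex of $(X_z,Y_z)$ is acyclic at times $t$ and $t+\eta$. At other times it is acyclic or consists of $\gamma$ alone. Its homology therefore vanishes in degrees $p$ and $p+1$, so $H_p(X,f_\eta)\cong V$. Hence $D(M,V)\le\eta$ for every small $\eta>0$. ∎

The theorem reduces stability under independent errors in all cells to two checks on modules.

**Corollary 3.5.** *Let $\mathbb F$ be prime, let $p\ge1$, and let $F$ be an invariant of modules with values in a metric space. Then $f\mapsto F(H_p(X,f))$ is $\kappa$-Lipschitz for every $X$ if and only if $F$ is unchanged by erasures and moves by at most $\kappa\|\theta\|$ under each warp $\theta$. In that case, the same Lipschitz bound holds in every degree.*

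*Proof.* The two conditions say that $F$ is $\kappa$-Lipschitz for $d_{\mathrm w}$. Apply Theorem 3.3 to the rescaled pseudometric induced by $F$. ∎

### 3.3 Comparison with interleavings

A sequence of edits can be arbitrarily long. We now replace it by one pair of morphisms. Let $\mathcal S_h$ be the class of modules whose bars, at every scale, are closed and have length at most $2h$. Thus $\mathcal S_0$ is the class of instantaneous modules.

**Definition 3.6 (Trimmed interleaving).** Let $d_{\mathrm{tr}}(M,N)$ be the infimum of the $\epsilon$ for which there are $\epsilon$-interleaved submodules $V\subseteq M$ and $W\subseteq N$ with $M/V,\ N/W\in\mathcal S_{2\epsilon}$.

**Theorem 3.7.** *Over any field, $d_{\mathrm{tr}}\le d_{\mathrm w}\le5\,d_{\mathrm{tr}}$. In particular, $d_{\mathrm w}\le5\,d_I$.*

Let $M^0\subseteq M$ be the submodule spanned, at each scale, by the bars of positive length.

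**Corollary 3.8.** *We have $d_{\mathrm w}(M,N)=0$ if and only if $M^0\cong N^0$.*

So stable invariants can retain the entire isomorphism type of $M^0$. Both proofs are in Appendix A.

## 4 Zz-Gril

For $z'$ sufficiently near $z$, there is a structure map $M_{z'}\to M_z$. Let $U\subseteq\mathbb R^2$ be nonempty, open and connected. A *section* over $U$ is a family $x_z\in M_z$ such that $x_{z'}\mapsto x_z$ for all $z'$ near $z$. A *cosection* is a family of functionals $y_z\in M_z^*$ such that $y_z$ pulls back to $y_{z'}$ for all $z'$ near $z$. The value $y_z(x_z)$ is locally constant, hence constant. The *generalized rank* $\mathsf{rk}^M(U)$ is the rank of this pairing. Restriction preserves the pairing, so the rank cannot increase when $U$ grows.

This includes the ranks used in [10]. Draw each point of the quasi zigzag grid as a unit square, with the sink columns closed in time. For a finite interval $I$ of $\mathbb Z^2$, let $U$ be the interior of the union of its squares. Consecutive columns of $I$ overlap, so the quasi zigzag order on $I$ is generated by adjacent pairs. Sections over $U$ therefore form $\lim M|_I$, and cosections form the dual of $\operatorname{colim}M|_I$.

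### 4.1 Stability of Zz-Gril

**Proposition 4.1.** *Erasures preserve $\mathsf{rk}(U)$, and every warp satisfies $\mathsf{rk}^{\theta_*M}(U)=\mathsf{rk}^M(\theta^{-1}U)$.*

*Proof.* Let $M/V$ be instantaneous. Every value of a section of $M$ is the image of a value at a nearby time where $M=V$. So $M$ and $V$ have the same sections.

We show that every cosection of $V$ extends to $M$. Consider an exceptional time $t$ and a component $\{t\}\times(r_0,r_1)$ of $U\cap(\{t\}\times\mathbb R)$. Near the upper end of this segment, the modules and the cosection are constant. Extend the functional to $M$ there, and pull it back down the segment. This is compatible with nearby times, because their elements lie in $V$. Hence the two pairings have equal rank.

For warps, note that $\theta^{-1}U$ is connected, since $\theta$ is a closed surjection with connected fibers. Every warp is a composition of homeomorphisms and of warps that collapse one interval on one axis. It suffices to treat one collapse.

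The space $(\theta_*M)_z$ is the colimit of $M$ over $\theta^{-1}(z)$. Consequently, cosections of $\theta_*M$ over $U$ correspond bijectively to cosections of $M$ over $\theta^{-1}U$. Sections of $M$ push forward, and the pairing is preserved. It remains to lift each section $x$ of $\theta_*M$. The lift is forced off the collapsed strip.

Suppose a scale interval is collapsed to $s$. Over $(t,s)\in U$, take the value of $x$ just below $(t,s)$ and carry it upward through the interval. This defines the lift.

Suppose a time interval $[a,b]$ is collapsed to $t$. On a component $\{t\}\times(r_0,r_1)$ as above, the values of $x$ just left and just right of $t$ give elements $x_a(r)\in M_{a,r}$ and $x_b(r)\in M_{b,r}$. These are compatible with the scale maps and have the same class in $\widehat M([a,b],r)$. Near the lower end of the segment, everything is constant in $r$. There, write $x_b(r)-x_a(r)$ as the boundary of a family of elements on the gaps of $[a,b]$. Such a family is exactly a section along $[a,b]$ with end values $x_a(r)$ and $x_b(r)$. Carry it upward through $(r_0,r_1)$. This defines the lift. ∎

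**Theorem 4.2.** *If $d_{\mathrm w}(M,N)<\epsilon$, then $\mathsf{rk}^N(U)\ge\mathsf{rk}^M(U^\epsilon)$ for every nonempty connected open set $U$.*

*Proof.* A warp of cost $\delta$ satisfies $\theta^{-1}U\subseteq U^\delta$ and $U\subseteq\theta^{-1}(U^\delta)$. Proposition 4.1 and monotonicity give the inequality across each edit, in both directions. The thickenings add along a sequence of edits. ∎

Suppose we are given nonempty connected open sets $U_{z,\delta}$, for $\delta>0$, with
$$(U_{z,\delta})^\epsilon\subseteq U_{z,\delta+\epsilon}. \tag{3}$$
Define the landscape $\lambda^M(z,k)=\sup\{\delta:\mathsf{rk}^M(U_{z,\delta})\ge k\}$ for $k\ge1$, with $\sup\emptyset=0$. For $M=H_p(X,f)$ and $N=H_p(X,g)$, Theorems 4.2 and 3.3(a) give
$$\|\lambda^M-\lambda^N\|_\infty\le d_{\mathrm w}(M,N)\le\|f-g\|. \tag{4}$$
The first inequality holds for all modules.

Open squares of radius $\delta$ centered at $z$ satisfy (3). They give the landscape $\lambda_\square$ of [11], with real widths. The worms of [17] also satisfy (3), and give Zz-Gril with real widths. These worms are the unions of the squares of radius $\delta$ centered at $z+(\alpha,-\alpha)$, over all $|\alpha|\le\delta$.

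**Remark 4.3.** Read literally, the definition of a worm in [10] uses only $\alpha\in\{-\delta,0,\delta\}$. That family violates (3), and its landscape is discontinuous. Take the module that is $\mathbb F$ on $([-9,9]\times[-1,\infty))\cup([c,9]\times[-9,\infty))$. Its three-square landscape at the origin, for $k=1$, equals $1$ for small $c<0$ and $1/2$ for small $c>0$. The intermediate squares are therefore needed.

Inequality (4) also shows that the constant 5 in Theorem 3.7 cannot be lowered below 2. The module that is $\mathbb F$ on $(-2,2)\times[0,\infty)$ is 1-interleaved with zero, while its square landscape reaches 2.

### 4.2 Optimality

**Theorem 4.4.** *For every module $M$,*
$$\lambda_\square^M(z,k)=\inf\{d_{\mathrm w}(M,N):\dim N_z<k\}.$$

*Proof.* If $\dim N_z<k$, then $\lambda^N_\square(z,k)=0$. So (4) gives "$\le$".

Conversely, let $z=(t,r)$ and $\delta>\lambda^M_\square(z,k)$. Collapse the closed square of radius $\delta$ to $z$ by a warp of cost $\delta$, obtaining $M'$. By Proposition 4.1, $M'$ has rank less than $k$ on every open square around $z$. We find modules $N$ arbitrarily close to $M'$ with $\dim N_z<k$.

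Put $z$ on the grid. Let $A\to C\leftarrow B$ be the columns of $M'$ just left of $t$, at $t$, and just right of $t$. Put $Z=A\times_CB$, and let $r^-$ be a scale just below $r$. On a small square around $z$, the sections form $Z_{r^-}$ and the cosections form $C_r^*$. Hence $Z_{r^-}\to C_r$ has rank less than $k$.

Let $A',Z',B'$ be the columns that equal $A,Z,B$ below scale $r$ and equal $C$ from scale $r$ on. For small $\eta>0$, form $M''$ by replacing the node $t$ with the interval $[t-\eta,t+\eta]$, carrying $A'\leftarrow Z'\to B'$. Collapsing this interval back to $t$ replaces it by the pushout. The pushout is the image of $A\oplus B\to C$ below scale $r$, and is $C$ from scale $r$ on. The result is a submodule of $M'$ with instantaneous quotient. Thus $d_{\mathrm w}(M',M'')\le\eta$.

Finally, form $N\subseteq M''$ by replacing the rows at scales in $[r,r+\eta)$ with the image of the row at $r^-$. Collapsing $[r,r+\eta]$ makes $N$ and $M''$ equal, so $d_{\mathrm w}(M'',N)\le2\eta$. The space $N_z$ is the image of $Z_{r^-}\to C_r$, which has dimension less than $k$. ∎

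Let $\mathbb F$ be prime and $p\ge1$. By Corollary 3.5, $\lambda_\square(z,k)$ is the largest real-valued invariant that is 1-Lipschitz in the data and vanishes whenever the Betti number at $z$ is less than $k$. In this sense it is the optimal stabilization of the plot of Betti numbers over time and scale, known as the CROCKER plot [16].

## 5 Two Zigzag Directions

In this section, modules are functors on $Z_T\times Z_{T'}$ that vanish on unbounded cells. Labels are compact rectangles, possibly degenerate. Timed complexes, presentations and $\|f-g\|$ are defined as before. A warp acts by left Kan extension, so $(\theta_*M)_z$ is the colimit over $\theta^{-1}(z)$.

**Theorem 5.1.** *Let $\mathbb F$ be prime and $p\ge1$. Let $D$ be an extended pseudometric on isomorphism classes of modules with two zigzag directions. Suppose that*
$$D\big(H_p(X,f),H_p(X,g)\big)\le\omega(\|f-g\|)$$
*for all $X,f,g$, where $\omega$ is nondecreasing and $\omega(\epsilon)\to0$ as $\epsilon\to0$. Then $D=0$.*

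*Proof.* The realization of presentations in Section 3.2 gives $D(M,\theta_*M)\le\omega(\|\theta\|)$.

The erasure construction also carries over. The added generator $g$ now has label $\{t\}\times\overline c$, where $c$ is a cell of the second axis. The quotient $(V+\langle g\rangle)/V$ is obtained from $P_{\{t\}\times\overline c}$ by imposing relations at some endpoints of $c$. Use $\overline c$ in place of $[r,\infty)$, and use one triple $\alpha',\beta',\gamma'$ at each such endpoint. At most one triple is present at any $z$, so the homology computation is unchanged. Thus $D(M,V)=0$ whenever $M/V$ is supported on finitely many vertical lines. By symmetry, the same holds for horizontal lines.

Suppose $N$ is supported on finitely many lines of both kinds. Its part on the horizontal lines is a submodule, and the quotient is supported on vertical lines. Two erasures give $D(N,0)=0$.

Now let $M$ be arbitrary. Refine both axes until all bounded gaps have length at most $\epsilon$, and call these gaps alternately odd and even. Let $M'$ be zero on each product of two odd gaps and equal to $M$ elsewhere. It is a submodule, because those cells are minimal. Choose a warp $\theta$ that collapses exactly the odd gaps on both axes, and a warp $\theta'$ that collapses exactly the even gaps. Both can have cost at most $\epsilon$.

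The colimit of $M$ over a closed grid rectangle equals its colimit over the boundary, since the boundary is connected and lies above the open cell. Hence $\theta_*M'\cong\theta_*M$. On the other hand, $\theta'_*M'$ vanishes on all two-dimensional cells, so it is supported on finitely many lines. The sequence $M,\ \theta_*M,\ M',\ \theta'_*M',\ 0$ gives $D(M,0)\le3\omega(\epsilon)$. Let $\epsilon\to0$. ∎

## 6 Conclusion

Over a prime field and in positive degree, the universal stable distance is now known for all three kinds of two-parameter grid. It is the interleaving distance for two monotone directions [14], the warp distance for one zigzag direction, and zero for two zigzag directions. The quasi zigzag setting thus accommodates deletions and timing errors while losing only instantaneous classes. The best constant in Theorem 3.7 lies between 2 and 5, and we have not determined it.

## A Proofs for the comparison with interleavings

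Call a module *$h$-long* if at no scale does it have a closed bar of length at most $2h$.

**Lemma A.1.**

1. *Every morphism from an $h$-long module to a module in $\mathcal S_h$ is zero.*
2. *The class $\mathcal S_h$ is closed under submodules and extensions.*
3. *Every $M$ has an $h$-long submodule $M^h$ with $M/M^h\in\mathcal S_h$.*
4. *If $C\in\mathcal S_h$, then $LC=0$ and $E_\delta C\in\mathcal S_{h+\delta}$. For every $M$, we have $L_\delta M\in\mathcal S_\delta$.*

*Proof.* Consider a nonzero morphism of bars $\mathbb F_I\to\mathbb F_J$ with $J$ closed. The support of its image is closed in $J$ and relatively open in $I$. As $I$ is connected, this support is all of $I$. So $I$ is a closed subinterval of $J$, which proves the first claim.

It follows that a module lies in $\mathcal S_h$ exactly when, at each scale, the only bars mapping nontrivially to it are closed and of length at most $2h$. This condition passes to submodules and extensions.

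For the third claim, take at each scale the sum of all bars other than the closed bars of length at most $2h$. By the first claim, applied to single rows, the scale maps preserve these sums.

Finally, $L$ vanishes on closed bars, and $E_\delta$ sends $[a,b]$ to $[a-\delta,b+\delta]$. The functor $L_\delta$ sends an open bar $(a,b)$ to the possibly empty bar $[b-\delta,a+\delta]$, and sends all other bars to zero. ∎

By (1), if $M/V$ lies in some $\mathcal S_c$, then $E_\delta V$ is a submodule of $E_\delta M$ with quotient $E_\delta(M/V)$. We use this repeatedly.

**Lemma A.2.** *Let $M$ and $N$ be $\delta$-interleaved, and let $\delta\le h\le c$. Suppose $V\subseteq M$ is $h$-long and $M/V\in\mathcal S_c$. Then $V$ is $\delta$-interleaved with an $(h-\delta)$-long submodule $W\subseteq N$ such that $N/W\in\mathcal S_{c+\delta}$.*

*Proof.* Let $(\varphi,\psi)$ be the interleaving. Put $C=M/V$, $W_0=\psi^{-1}(E_\delta V)$ and $A=N/W_0$. The map $\psi$ induces an injection $\iota\colon A\to E_\delta C$, so $A\in\mathcal S_{c+\delta}$. The composite
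$$V\xrightarrow{\ \varphi\ }E_\delta N\longrightarrow E_\delta A\xrightarrow{\ E_\delta\iota\ }E_{2\delta}C$$
equals $V\to C\xrightarrow{\tau_{2\delta}}E_{2\delta}C$, which is zero. By (1) and $L_\delta E_\delta C=0$, the kernel of $E_\delta\iota$ is $L_\delta(\operatorname{coker}\iota)$. This lies in $\mathcal S_\delta$. Since $V$ is $h$-long, the map $V\to E_\delta A$ is therefore zero. Thus $\varphi(V)\subseteq E_\delta W_0$.

Put $W=(W_0)^{h-\delta}$. Since $E_\delta(W_0/W)\in\mathcal S_h$, we also have $\varphi(V)\subseteq E_\delta W$. The module $N/W$ is an extension of $A$ by $W_0/W$, so it lies in $\mathcal S_{c+\delta}$. By construction, $\psi(W)\subseteq E_\delta V$. The interleaving identities restrict to $V$ and $W$, because $E_{2\delta}V\to E_{2\delta}M$ and $E_{2\delta}W\to E_{2\delta}N$ are injective. ∎

The next proof separates insertions from deletions, in the spirit of [7, 9]. This allows a deletion time to move past the corresponding insertion time.

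**Lemma A.3.** *If $M/V\in\mathcal S_h$, then $d_{\mathrm w}(M,E_hV)\le h$.*

*Proof.* Put $C=M/V$ and fix $c>h$. The horseshoe lemma gives a labelled resolution $B$ of $M$ with a subcomplex $A$, spanned by part of the basis, such that $A$ resolves $V$ and $Q=B/A$ resolves $C$. Change the triple $(a,b,r)$ of each basis element to
$$(a-h,\ b+h,\ r-h)\ \text{ inside }A,\qquad(a+c,\ b-c,\ r)\ \text{ outside }A.$$
The coordinatewise inequalities between a basis element and the terms of its boundary still hold. However, a new triple may have its first coordinate larger than its second.

Choose $\Omega$ larger than the absolute values of all old and new time coordinates. Define
$$B^\sharp_i=B_i\oplus B_i\oplus B_{i+1},\qquad\partial(x,y,w)=(\partial x,\ \partial y,\ x-y-\partial w).$$
For a basis element with triple $(a,b,r)$, give its three copies the lifetimes $[a,\Omega]$, $[-\Omega,b]$ and $[-\Omega,\Omega]$, all with scale $r$. The old and new triples both define labellings of $B^\sharp$, and these differ by at most $c$.

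When $a\le b$, the first two lifetimes have intersection $[a,b]$ and union $[-\Omega,\Omega]$. If this holds for all basis elements, then $x\mapsto(x,x,0)$ is a quasi-isomorphism. Hence $H_0B^\sharp=M$ for the old labelling, and $H_0A^\sharp=H_0(E_hA)=E_hV$ for the new one.

Consider $Q^\sharp$ with the new labelling at $(t,r)$, where $|t|\le\Omega$. Its three summands are $\widehat Q(J_-,r)$, $\widehat Q(J_+,r)$ and a shift of $\widehat Q(J,r)$, where the hats use the old labels and
$$J_-=[-\Omega-c,\ t-c],\qquad J_+=[t+c,\ \Omega+c],\qquad J=[-\Omega-c,\ \Omega+c].$$
By Lemma A.1, $L$ vanishes on $C$ and on all submodules of the terms of $Q$. So (1) shows that $\widehat Q$ resolves $\widehat C$. It follows that $H_1Q^\sharp=0$ and
$$(H_0Q^\sharp)_{t,r}=\ker\big(\widehat C(J_-,r)\oplus\widehat C(J_+,r)\to\widehat C(J,r)\big).$$
This kernel is zero, since the bars of $C$ are closed and none meets both $J_-$ and $J_+$.

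The long exact sequence now gives $H_0B^\sharp\cong E_hV$ for the new labelling. Proposition 3.4 yields $d_{\mathrm w}(M,E_hV)\le c$. Let $c$ decrease to $h$. ∎

The last lemma adapts Lesnick's common presentation of interleaved modules [14]. Thickening keeps all lifetimes nonempty.

**Lemma A.4.** *If $V$ and $W$ are $\epsilon$-interleaved, then $d_{\mathrm w}(E_{2\epsilon}V,E_{2\epsilon}W)\le\epsilon$.*

*Proof.* Assume $\epsilon>0$, and let $(\varphi,\psi)$ be the interleaving. Let $T_0$ be a common time grid. Let $T$ consist of the points of $T_0+\epsilon\mathbb Z$ within distance $\epsilon$ of the convex hull of $T_0$. Choose projective presentations of $V$ and $W$ on $T$, with lifetimes inside that hull. Their $\epsilon$-thickenings still have time grid $T$.

By projectivity, for each generator $g$ of $V$, the element $\varphi(g)$ lifts to a combination $\Phi(g)$ of generators $g'$ of $W$ with $\ell(g)\subseteq\ell(g')^\epsilon$. Define $\Psi(g')$ from $\psi$ in the same way. Combine the two presentations, and add the relations $g-\Phi(g)$ and $g'-\Psi(g')$, with initial labels $\ell(g)$ and $\ell(g')$. Obtain two labellings by thickening the labels by the following amounts.

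| | first labelling | second labelling |
|---|---|---|
| generators and relations of $V$ | $2\epsilon$ | $\epsilon$ |
| generators and relations of $W$ | $\epsilon$ | $2\epsilon$ |
| $g-\Phi(g)$ | $0$ | $\epsilon$ |
| $g'-\Psi(g')$ | $\epsilon$ | $0$ |

Both satisfy the required inclusions, and they differ by at most $\epsilon$.

In the first labelling, $g'-\Psi(g')$ has the same label as $g'$, so it eliminates that generator. The generators and relations of $V$ present $E_{2\epsilon}V$, and each $g'$ is identified with its image under $E_\epsilon\psi$. The relations of $W$ are redundant because $E_\epsilon\psi$ is a morphism. The relations $g-\Phi(g)$ are redundant because $E_\epsilon\psi\circ\varphi=\tau_{2\epsilon}$. So the first labelling presents $E_{2\epsilon}V$. By symmetry, the second presents $E_{2\epsilon}W$. Apply Proposition 3.4. ∎

*Proof of Theorem 3.7.* Let $V$, $W$ and $\epsilon$ be as in Definition 3.6. By Lemmas A.3 and A.4,
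$$d_{\mathrm w}(M,N)\le d_{\mathrm w}(M,E_{2\epsilon}V)+d_{\mathrm w}(E_{2\epsilon}V,E_{2\epsilon}W)+d_{\mathrm w}(E_{2\epsilon}W,N)\le2\epsilon+\epsilon+2\epsilon.$$

For the other inequality, take a sequence of edits $M=M_0,\dots,M_n=N$ of total cost at most $\epsilon$. Let $s_i$ be the cost of its first $i$ edits, and put $V_0=M^\epsilon$. We construct submodules $V_i\subseteq M_i$ such that

- $V_i$ is $(\epsilon-s_i)$-long;
- $M_i/V_i\in\mathcal S_{\epsilon+s_i}$;
- $V_0$ and $V_i$ are $s_i$-interleaved.

Across a warp of cost $\delta$, in either direction, the modules are $\delta$-interleaved and $\delta\le\epsilon-s_i$. Apply Lemma A.2 and compose the interleavings.

Across an erasure, keep $V_{i+1}=V_i$. If $M_{i+1}\subseteq M_i$, then $V_i\subseteq M_{i+1}$ by Lemma A.1(1), and the new quotient is a submodule of the old one. If $M_i\subseteq M_{i+1}$, the new quotient is an extension of an instantaneous module by the old one. In both cases it lies in $\mathcal S_{\epsilon+s_i}$.

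Finally, $V_0$ and $V_n$ are $\epsilon$-interleaved, and both quotients lie in $\mathcal S_{2\epsilon}$. Hence $d_{\mathrm{tr}}(M,N)\le\epsilon$. ∎

*Proof of Corollary 3.8.* Passing from $M$ to $M^0$ is an erasure. This proves one direction, and lets us assume $M=M^0$ and $N=N^0$ in the other.

Suppose $d_{\mathrm w}(M,N)=0$, and let $\mu>0$ be a lower bound for the spacing of a common grid on both axes. By Theorem 3.7, there are $V$ and $W$ as in Definition 3.6 with $4\epsilon<\mu$. Both $M$ and $N$ are $2\epsilon$-long, so $V=M$ and $W=N$. Thus $\widehat M$ and $\widehat N$ are $\epsilon$-interleaved.

To each gap, assign a point in it at distance at least $\mu/2$ from all nodes. To each node, assign the closed interval between the points of its two adjacent gaps. Restricting $\widehat M$ and $\widehat N$ to these intervals and to the grid scales recovers $M$ and $N$. These restrictions are unchanged when the intervals are thickened, and the scales increased, by at most $2\epsilon$. The interleaving therefore restricts to mutually inverse isomorphisms. ∎
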